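# Sharp Weak Poincaré Inequalities under Critical and Supercritical Lyapunov Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu=e^{-V}dx$ be a probability measure on $\mathbb R^d$, $d\ge3$, with $V\in C^2$ and $\delta|\nabla V|^2-\Delta V\ge c|x|^{2p-2}$ near infinity, where $c>0$ and $0<p\le1$. For $0<\delta<1$, a theorem of Cheng and Zhang gives the weak Poincaré rate $(\log\frac1s)^{2(1-p)/p}$. We study the worst possible rate for $\delta\ge1$. For $\delta=1$ it is larger, up to constants, by exactly the factor $\log\log\frac1s$ if $d=3$, and $(\log\frac1s)^{(d-3)/(d-2)}$ if $d\ge4$. For $\delta>1$ we determine its polynomial growth exponent, which equals $(\delta-1)^2/(2\delta-1)$ when $d=4$. The upper bounds extend to convolutions with compactly supported probability measures.

*Key words and phrases.* Weak Poincaré inequality, Lyapunov condition, subharmonic function, convolution.

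## 1 Introduction

The speed at which a reversible diffusion approaches equilibrium can be read from functional inequalities for its invariant measure. When the convergence is slower than exponential, the appropriate one is the weak Poincaré inequality of Röckner and Wang [13]:
$$\mathrm{Var}_\mu(f)\le\alpha(s)\,\mu(|\nabla f|^2)+s\,\mathrm{Osc}(f)^2,\qquad s>0.\tag{1.1}$$
Here $f$ is bounded and Lipschitz, and $\mathrm{Osc}(f)=\sup f-\inf f$. We write $\alpha_\mu(s)$ for the smallest nonnegative constant in (1.1). The function $\alpha_\mu$ is non-increasing, and it is bounded exactly when $\mu$ satisfies a Poincaré inequality.

For $\mu=e^{-V}dx$, a standard way to obtain such inequalities is to bound
$$\delta|\nabla V|^2-\Delta V\tag{1.2}$$
from below near infinity. Bakry, Barthe, Cattiaux and Guillin [2, Corollary 1.6] showed that a positive constant lower bound gives a Poincaré inequality, and Wang and Wang [15] applied this to convolutions. Cheng and Zhang [6, Theorems 2.1(b) and 3.1(b)], building on [4], allowed the lower bound to tend to zero and obtained explicit rates in (1.1). Their approach was recently taken up for perturbed measures in [3].

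The criteria based on (1.2) require $\delta<1$, since they use the Lyapunov function $e^{(1-\delta)V}$. The same restriction appears in the compactness criterion for the Witten Laplacian [9]. Li [11] obtains compactness for all positive multiples of a potential, but under hypotheses on its Hessian and higher derivatives. The value $\delta=1$ is the natural one for convolutions. There (1.2) equals $e^V\Delta e^{-V}$, so the condition is linear in the density, and the Jensen inequality used in [6, 15] is no longer needed.

This article determines how far the theorem of Cheng and Zhang extends to $\delta\ge1$, for $d\ge3$ and lower bounds $c|x|^{2p-2}$ with $0<p\le1$. These are the lower bounds satisfied by the laws proportional to $e^{-|x|^p}dx$; see [6, Example 4.2]. For $\delta=1$ we find the worst rate up to constants. For $\delta>1$ we find its growth exponent, which is given by an optimal partition of the sphere into two caps. To our knowledge, sharp rates in this range were not known. We do not treat $d\le2$ or general manifolds.

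The starting point is that $u=e^{-\delta V}$ is subharmonic near infinity. We estimate the Green function of the Schrödinger operator that annihilates $u$, and use it to construct a non-local Lyapunov function. The estimate rests on the Carleman–Huber growth inequality [10], applied to two functions with disjoint supports, an idea from [7, 1]. The matching examples contain traps that can be left only through the tip of a cone.

Section 2 states the main results and proves the upper bounds. Section 3 deals with convolutions. Section 4 constructs the examples that give the lower bounds.

## 2 Weak Poincaré inequality on $\mathbb R^d$ for $\delta\ge1$

### 2.1 Main results

Throughout, $d\ge3$, $n=d-2$ and $0<p\le1$. We write $B_R=B(0,R)$.

**Hypothesis $(\mathrm H_{\delta,p})$.** $\mu=e^{-V}dx$ is a probability measure on $\mathbb R^d$ with $V\in C^2(\mathbb R^d)$, and there are $c_0>0$ and $R_0\ge1$ such that
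$$\delta|\nabla V|^2(x)-\Delta V(x)\ge c_0|x|^{2p-2},\qquad |x|\ge R_0 .$$

For $0<\sigma<\pi$, define $a(\sigma)>0$ by requiring that $a(\sigma)(a(\sigma)+n)$ be the first Dirichlet eigenvalue of a cap of geodesic radius $\sigma$ in $S^{d-1}$. For $T\ge e$ and $\delta>1$, put
$$\Lambda(T)=\begin{cases}\log T,&d=3,\\ T^{\frac{d-3}{d-2}},&d\ge4,\end{cases}\qquad\quad
\kappa(\delta)=\sup_{0<\sigma<\pi/2}\frac{(\delta-1)n-a(\pi-\sigma)}{a(\sigma)+a(\pi-\sigma)+n}.$$

**Theorem 2.1.** *Let $d\ge3$, $0<p\le1$, and let $\mu$ satisfy $(\mathrm H_{\delta,p})$.*

(a) *If $\delta=1$, there is $C>0$ such that for all small $s$,*
$$\alpha_\mu(s)\le C\Big(\log\frac1s\Big)^{\frac{2(1-p)}p}\Lambda\Big(\log\frac1s\Big).\tag{2.1}$$

(b) *If $\delta>1$, then*
$$\limsup_{s\to0}\frac{\log\alpha_\mu(s)}{\log(1/s)}\le\kappa(\delta).\tag{2.2}$$

**Theorem 2.2.** *Let $d\ge3$ and $0<p\le1$.*

(a) *There are a measure $\mu$ satisfying $(\mathrm H_{1,p})$, with $V\in C^\infty$, and $c>0$ such that for all small $s$,*
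$$\alpha_\mu(s)\ge c\Big(\log\frac1s\Big)^{\frac{2(1-p)}p}\Lambda\Big(\log\frac1s\Big).$$

(b) *For every $\delta>1$ there is a measure $\mu$ satisfying $(\mathrm H_{\delta,p})$, with $V\in C^\infty$, for which (2.2) is an equality.*

**Remark 2.3.** (i) For $d=4$ one has $a(\sigma)=\pi/\sigma-1=1/a(\pi-\sigma)$. With $x=a(\pi-\sigma)$, the ratio defining $\kappa$ is $x(2\delta-2-x)/(1+x)^2$. It is largest at $x=1-1/\delta$, so
$$\kappa(\delta)=\frac{(\delta-1)^2}{2\delta-1}.$$

(ii) One can insert in [6, Lemma 2.4] the Lyapunov function $C+V$ when $\delta=1$, and $C-e^{-(\delta-1)V}$ when $\delta>1$. This gives (2.1) with $T$ in place of $\Lambda(T)$, and (2.2) with $\delta-1$ in place of $\kappa(\delta)$. Theorem 2.1 is strictly better in every dimension $d\ge3$.

(iii) By [13], the semigroup generated by $\Delta-\nabla V\cdot\nabla$ satisfies $\mathrm{Var}_\mu(P_tf)\le(e^{-2t/\alpha_\mu(s)}+s)\mathrm{Osc}(f)^2$. Under $(\mathrm H_{1,1})$, the variance therefore decays at least like $\exp(-ct/\log t)$ if $d=3$, and like $\exp(-ct^{(d-2)/(2d-5)})$ if $d\ge4$.

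### 2.2 Proofs

We prove Theorem 2.1 here and Theorem 2.2 in Section 4. Set $a(0)=\infty$ and $a(\pi)=0$. We use three classical facts, in which the constants depend only on $d$.

**(S1)** If a Lipschitz function $Y\ge0$ on $S^{d-1}$ is positive on a set with the same area as a cap of radius $\sigma>0$, then $\int|\nabla Y|^2\ge a(\sigma)(a(\sigma)+n)\int Y^2$. This is Sperner's theorem [14]; see also [7].

**(S2)** The function $a$ is continuous and decreasing on $(0,\pi)$, and $a(\pi/2)=1$. For $0<\sigma\le\pi/2$,
$$a(\sigma)\asymp\frac1\sigma,\qquad a(\pi-\sigma)\asymp\begin{cases}1/\log(\pi/\sigma),&d=3,\\ \sigma^{d-3},&d\ge4.\end{cases}$$
These estimates follow from Muckenhoupt's criterion [12]: the reciprocal of the eigenvalue of a cap of radius $\sigma$ is comparable to $\sup_{0<t<\sigma}\int_0^t\sin^n r\,dr\int_t^\sigma\sin^{-n}r\,dr$.

**(S3)** The first eigenfunction of a cap of radius $\sigma$, normalized to have maximum $1$, is at least $c>0$ on the concentric cap of radius $\sigma/2$. This is Harnack's inequality, since the maximum is at the center and the eigenvalue is at most $C\sigma^{-2}$.

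By (S2), $0<\kappa(\delta)\le(\delta-1)n/(n+1)$. Also, $\kappa$ is $1$-Lipschitz.

Call a pair $(\lambda,b)\in(0,1]\times(0,\infty)$ *admissible* if
$$\lambda a(\sigma)+a(\pi-\sigma)\ge b,\qquad 0\le\sigma\le\pi.\tag{2.3}$$
Taking $\sigma=\pi/2$ shows that $b\le2$. Since $\lambda\le1$ and $a$ is continuous and decreasing, it suffices to check (2.3) for $0<\sigma<\pi/2$. To an admissible pair we attach
$$A=\frac b{b+n},\qquad k=\lambda(1-A).$$
Note that $A+k\le1$.

**Lemma 2.4.** (a) *There is $c=c(d)>0$ such that $(1/T,\,c/\Lambda(T))$ is admissible for every $T\ge e$.*

(b) *For every $\delta>1$ there is an admissible pair with $A+k=1-1/\delta$ and $k=\kappa(\delta)/\delta$.*

**Proof.** (a) If $\sigma\le\Lambda(T)/T$, then $a(\sigma)/T\ge c/\Lambda(T)$ by (S2). If $\Lambda(T)/T<\sigma<\pi/2$, then $a(\pi-\sigma)\ge c/\Lambda(T)$, again by (S2).

(b) Write $\kappa=\kappa(\delta)$. By definition,
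$$\kappa a(\sigma)+(1+\kappa)a(\pi-\sigma)\ge(\delta-1-\kappa)n,\qquad 0<\sigma<\pi/2.$$
Take $\lambda=\kappa/(1+\kappa)$ and $b=(\delta-1-\kappa)n/(1+\kappa)$. Then $A=(\delta-1-\kappa)/\delta$ and $k=\kappa/\delta$. $\square$

The next lemma is known; part (b) is the Carleman–Huber inequality [10, 7]. We prove it in the form needed.

**Lemma 2.5.** *Let $v\ge0$ be continuous on $\overline{B_R}$. The following hold with $C=C(d)$.*

(a) *If $m>0$ and $\Delta v\ge m^2v$ in distributions on $\{v>0\}\cap B_R$, then $v(0)\le Ce^{-mR/2}\max v$.*

(b) *Let $v$ be subharmonic in $B_R$, and let $\sigma(t)$ be the radius of a cap with the same area as $\{\omega\in S^{d-1}:v(t\omega)>0\}$. Then for $0<r\le R/4$,*
$$\max_{\overline{B_r}}v\le C\exp\Big(-\int_{2r}^{R/2}a(\sigma(t))\frac{dt}t\Big)\max_{\overline{B_R}}v .$$

**Proof.** Let $d\omega$ be the normalized surface measure on $S^{d-1}$.

(a) The function $I(x)=\int e^{m\langle x,\omega\rangle}d\omega$ solves $\Delta I=m^2I$. It satisfies $I(0)=1$, and $I\ge ce^{mR/2}$ on $\partial B_R$. Apply the maximum principle.

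(b) We may assume that $v$ is smooth near $\overline{B_{3R/4}}$. Indeed, a sufficiently fine mollification of $(v-\varepsilon)_+$ is subharmonic there and vanishes wherever $v$ does.

Put $H(t)=\int v(t\omega)^2d\omega$ and $D=tH'+nH$. Since $v^2$ is subharmonic, $H'\ge0$ and
$$\max_{\overline{B_r}}v^2\le CH(2r)\le CD(2r).$$
We may therefore assume $H(2r)>0$. For $2r\le t\le 3R/4$, write $a=a(\sigma(t))$. By (S1),
$$\begin{aligned}tD'=t^2\int\Delta(v^2)(t\omega)\,d\omega&\ge2\int\big[(t\partial_tv)^2+a(a+n)v^2\big]d\omega\\&\ge2\int\big[2a\,v\,t\partial_tv+anv^2\big]d\omega=2aD.\end{aligned}$$
In particular $D$ is non-decreasing, so $D(R/2)\le C\int_{R/2}^{3R/4}D\,\frac{dt}t\le C\max v^2$. Integrating $D'/D\ge2a/t$ over $[2r,R/2]$ completes the proof. $\square$

For the rest of this section, assume $(\mathrm H_{\delta,p})$ with $\delta\ge1$. Put $\gamma=1/\delta$ and let $u$ be a positive multiple of $e^{-\delta V}$. Then $\mu$ is proportional to $u^\gamma dx$, and
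$$\Delta u=qu,\qquad q(x)\ge\theta(x):=\delta c_0|x|^{2p-2}\quad\text{for }|x|\ge R_0,$$
with $q$ continuous.

A nonnegative subharmonic function satisfies $u(x)^\gamma\le C\int_{B(x,1)}u^\gamma$ [8, Theorem 9.20]. Hence $u$ is bounded, and we normalize it so that $u\le1$. Lemma 2.5(a) on $B(x,|x|/2)$ now gives $u(x)\le Ce^{-c|x|^p}$. Thus every positive power of $u$ is integrable, and for each $\gamma'\in(0,\gamma)$,
$$\mu(|x|>L)\le Ce^{-cL^p},\qquad\mu(u<t)\le C_{\gamma'}t^{\gamma'}.\tag{2.4}$$

Let $\Omega=\{2R_0<|x|<R_1\}$. Let $G$ be the Dirichlet Green function of $-\Delta+q$ on $\Omega$, extended by zero. It is symmetric and positive in $\Omega$, and $G(x,y)\le c_d|x-y|^{-n}$. For $y\in\Omega$, the function $G(\cdot,y)$ is continuous on $\mathbb R^d\setminus\{y\}$. The constants in the next two lemmas depend neither on $R_1$ nor on the admissible pair.

**Lemma 2.6.** *Let $(\lambda,b)$ be admissible. For distinct $x,y\in\Omega$, put $\rho=\min\{|x-y|,|y|/2\}$. Then*
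$$G(x,y)\le C\rho^{-n}\Big(\frac{u(x)}{u(y)}\Big)^Au(y)^{-k}.$$

**Proof.** Fix $0<r\le\rho/4$ and define
$$v_+=\Big(u-\frac{u(y)}2\Big)_+,\qquad v_-=\Big(G(\cdot,y)-\frac{2c_dr^{-n}}{u(y)}\,u\Big)_+ .$$
The function $v_+$ is subharmonic on $B(y,\rho)\subset\{|z|>R_0\}$, and $v_+\le1$. Away from $y$, the function $v_-$ is continuous and satisfies $\Delta v_-=qv_-\ge0$ where it is positive. So it is subharmonic on $\mathbb R^d\setminus\{y\}$.

If $|z-y|\ge r$ and $v_+(z)>0$, then
$$\frac{2c_dr^{-n}}{u(y)}u(z)>c_dr^{-n}\ge G(z,y),$$
and hence $v_-(z)=0$. Let $\sigma_\pm(t)$ be the cap radii associated with $v_\pm$ on $\partial B(y,t)$. We have shown that $\sigma_+(t)+\sigma_-(t)\le\pi$ for $t\ge r$. By (2.3), the integrals $I_\pm=\int_{2r}^{\rho/2}a(\sigma_\pm(t))\frac{dt}t$ satisfy
$$\lambda I_++I_-\ge b\log\frac\rho{4r}.\tag{2.5}$$

Lemma 2.5(b) applied to $v_+$ gives $u(y)/2\le Ce^{-I_+}$.

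The Kelvin transform $|z|^{-n}v_-(y+z/|z|^2)$ vanishes near $0$, is subharmonic on $\mathbb R^d$, and is bounded by $c_d$. Apply Lemma 2.5(b) to it, with inner radius $1/\rho$ and outer radius $1/r$. Since $|x-y|\ge\rho$, this gives $v_-(x)\le C\rho^{-n}e^{-I_-}$.

By (2.5), and because $b\le2$ and $\lambda\le1$,
$$e^{-I_-}\le(4r/\rho)^be^{\lambda I_+}\le C(r/\rho)^bu(y)^{-\lambda}.$$
With $\tau=r/\rho$, the definition of $v_-$ now yields
$$G(x,y)\le C\rho^{-n}\Big[\tau^{-n}\frac{u(x)}{u(y)}+\tau^bu(y)^{-\lambda}\Big].$$
This also holds for $\tau>1/4$, since $G(x,y)\le c_d\rho^{-n}$ and $u\le1$. Choose $\tau$ so that the two terms are equal. $\square$

**Lemma 2.7.** *Let $(\lambda,b)$ be admissible, let $0<\eta<1$, and suppose that*
$$\beta:=\gamma-1+\eta(A+k)>0 .$$
*Put $\phi=\beta\theta u^{\eta k}$. Then every bounded Lipschitz function $F$ vanishing on $B_{3R_0}$ satisfies*
$$\mu(\phi F^2)\le C_\eta\,\mu(|\nabla F|^2).$$

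**Proof.** By a cut-off and Fatou's lemma, we may assume that $F$ has compact support. Choose $R_1$ so that this support lies in $\Omega$.

*Step 1.* With $\rho$ as in Lemma 2.6, we claim that
$$\sup_{y\in\Omega}\int_\Omega G(x,y)^{1-\eta}\rho^{-n\eta}\,\theta(x)\,dx\le C_\eta.\tag{2.6}$$
Let $t=|x-y|$. On $B(x,t/2)$ we have $G(\cdot,y)\le Ct^{-n}$ and $\theta\ge c(|y|+t)^{2p-2}$. Lemma 2.5(a) gives
$$G(x,y)\le Ct^{-n}\exp\big(-ct(|y|+t)^{p-1}\big).$$
The region $t\le|y|/2$ therefore contributes at most
$$C|y|^{2p-2}\int_0^\infty t\,e^{-c(1-\eta)t|y|^{p-1}}dt\le C_\eta .$$
In the region $t>|y|/2$ we have $\rho\ge1$, $\theta\le C$ and $G\le Ce^{-ct^p}$. This proves (2.6).

*Step 2.* For $y\in\Omega$, define
$$\zeta(y)=\int_\Omega G(x,y)\theta(x)u(x)^{-\eta A}dx,\qquad W=\zeta/u .$$
The function $\zeta$ is positive and $C^1$ in $\Omega$, and solves $-\Delta\zeta+q\zeta=\theta u^{-\eta A}$ weakly. Since $\Delta u=qu$,
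$$-\operatorname{div}(u^2\nabla W)=\theta u^{1-\eta A}.\tag{2.7}$$
Write $G=G^{1-\eta}G^\eta$, bound the second factor by Lemma 2.6, and use (2.6). We obtain $K=K(\eta)$ such that
$$W\le Ku^{-N},\qquad N:=1+\eta(A+k)\le2.\tag{2.8}$$

*Step 3.* Let $\varepsilon=\beta/N\in(0,1)$. As in [5, Lemma 1.1], test (2.7) against $F^2W^{-\varepsilon}$:
$$\begin{aligned}\int F^2\theta u^{1-\eta A}W^{-\varepsilon}dx&=\int u^2\big(2FW^{-\varepsilon}\langle\nabla F,\nabla W\rangle-\varepsilon F^2W^{-1-\varepsilon}|\nabla W|^2\big)dx\\&\le\frac1\varepsilon\int u^2W^{1-\varepsilon}|\nabla F|^2dx.\end{aligned}$$
Use (2.8) on both sides. Since $1-\eta A+N\varepsilon=\gamma+\eta k$ and $2-N(1-\varepsilon)=\gamma$, we get
$$\int F^2\theta u^{\gamma+\eta k}dx\le\frac{2K}\beta\int|\nabla F|^2u^\gamma dx.\qquad\square$$

The passage to (1.1) follows the argument of [4] and [6, Lemma 2.4].

**Lemma 2.8.** *Let $\tilde\mu$ be a probability measure with a positive continuous density. Suppose that $t,s,R>0$ and*
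$$\tilde\mu(F^2)\le t\,\tilde\mu(|\nabla F|^2)+s\|F\|_\infty^2\tag{2.9}$$
*for all bounded Lipschitz $F$ vanishing on $B_R$. Then $\alpha_{\tilde\mu}(s)\le C(1+t)$, where $C$ depends only on $\tilde\mu$ and $R$.*

**Proof.** Subtract from $f$ its $\tilde\mu$-average over $B_{R+1}$. Then $\|f\|_\infty\le\mathrm{Osc}(f)$. The Poincaré inequality on this ball gives $\int_{B_{R+1}}f^2d\tilde\mu\le C\tilde\mu(|\nabla f|^2)$. Hence $F=f\min\{1,(|x|-R)_+\}$ satisfies $\tilde\mu(|\nabla F|^2)\le C\tilde\mu(|\nabla f|^2)$. Now apply (2.9) in
$$\mathrm{Var}_{\tilde\mu}(f)\le\int_{B_{R+1}}f^2d\tilde\mu+\tilde\mu(F^2).\qquad\square$$

**Proof of Theorem 2.1.** Let $s$ be small and $T=\log(1/s)$. If $S$ is a set with $\mu(S^c)\le s$, then Lemma 2.7 gives (2.9) for $\mu$, with $R=3R_0$ and $t=C_\eta/\inf_S\phi$.

(a) Take $\eta=1/2$ and the pair of Lemma 2.4(a). Then $k\le1/T$ and $\beta\ge A/2\ge c/\Lambda(T)$. By (2.4) we may take
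$$S=\{|x|\le CT^{1/p},\ u\ge s^3\}.$$
On $S$ we have $u^{\eta k}\ge e^{-3/2}$ and $\theta\ge cT^{-2(1-p)/p}$. So $t\le CT^{2(1-p)/p}\Lambda(T)$, and Lemma 2.8 gives (2.1).

(b) Fix $\delta'>\delta$ and take the pair that Lemma 2.4(b) provides for $\delta'$. Choose $\eta<1$ so that $\beta=1/\delta-1+\eta(1-1/\delta')>0$. By (2.4) with $\gamma'=1/\delta'$, we may take
$$S=\{|x|\le CT^{1/p},\ u\ge cs^{\delta'}\}.$$
On $S$ we have $u^{\eta k}\ge u^k\ge cs^{\kappa(\delta')}$. So $t\le CT^{2(1-p)/p}s^{-\kappa(\delta')}$, with $C$ depending on $\delta'$. By Lemma 2.8, the left side of (2.2) is at most $\kappa(\delta')$. Let $\delta'\downarrow\delta$. $\square$

## 3 Application to convolution probability measures

### 3.1 Main results

For probability measures $\mu=e^{-V}dx$ and $\nu$ on $\mathbb R^d$, we use the notation of [6, 15]:
$$p_\nu(x)=\int e^{-V(x-z)}\nu(dz),\qquad\nu_x(dz)=\frac{e^{-V(x-z)}}{p_\nu(x)}\nu(dz).$$
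The averaged condition of [6, Theorem 3.1(b)], with our lower bound, reads
$$\int\big(\delta|\nabla V|^2-\Delta V\big)(x-z)\,\nu_x(dz)\ge c_0|x|^{2p-2},\qquad|x|\ge R_0.\tag{3.1}$$

**Theorem 3.1.** *Let $d\ge3$ and $0<p\le1$.*

(a) *Let $\mu$ satisfy $(\mathrm H_{\delta,p})$ and let $\nu$ have compact support. Then $\alpha_{\mu*\nu}$ satisfies (2.1) if $\delta=1$, and (2.2) if $\delta>1$.*

(b) *Let $V\in C^2$, and let $\nu$ be any probability measure such that $p_\nu\in C^2$ and $\Delta p_\nu$ can be computed under the integral sign. If (3.1) holds with $\delta=1$, then $\alpha_{\mu*\nu}$ satisfies (2.1).*

Both parts are sharp: take $\nu$ to be the point mass at $0$ and apply Theorem 2.2. Part (b) has no analogue for $\delta>1$.

**Proposition 3.2.** *Let $\mu$ be the standard Gaussian measure, $\delta>1$ and $r>0$. There is a probability measure $\nu$ satisfying (3.1) with $p=1$ such that $\alpha_{\mu*\nu}(s)\ge cs^{-2/r}$ for some $c>0$ and all small $s$.*

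### 3.2 Proofs

**Proof of Theorem 3.1.** (a) Let $\nu$ be supported in $B_R$, and let $F$ vanish on $B_{3R_0+R}$. Apply (2.9) for $\mu$ to $F(\cdot+z)$ and integrate against $\nu(dz)$. This gives (2.9) for $\mu*\nu$, with the same $t$ and $s$ as in the proof of Theorem 2.1. Conclude by Lemma 2.8.

(b) Put $V_\nu=-\log p_\nu$. Then $|\nabla V_\nu|^2-\Delta V_\nu=\Delta p_\nu/p_\nu$, which is the left side of (3.1) for $\delta=1$. So $\mu*\nu$ satisfies $(\mathrm H_{1,p})$. $\square$

**Proof of Proposition 3.2.** Let $\nu=e^{-\psi}dx$ with $\psi=\frac{d+r}2\log(1+|x|^2)+\text{const}$. Under $\nu_x$, the variable $y=x-z$ has density proportional to
$$\exp\big(-|y|^2/2+\psi(x)-\psi(x-y)\big).$$
The gradient of $\psi$ is bounded and tends to zero at infinity. By dominated convergence, the left side of (3.1) tends to $(\delta-1)d>0$ as $|x|\to\infty$.

The boundedness of $\nabla\psi$ also gives $p_\nu\asymp e^{-\psi}$. Under $\mu*\nu$, the function $\min\{1,(|x|/L-1)_+\}$ thus has variance at least $cL^{-r}$ and energy at most $CL^{-r-2}$, for $L\ge1$. Insert it in (1.1) with $s=cL^{-r}/2$. $\square$

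## 4 Examples

Fix $\delta\ge1$, and put $\gamma=1/\delta$ and $\vartheta(x)=|x|^{2p-2}$. Suppose that $u$ is smooth, positive and bounded, with
$$\Delta u\ge\tfrac12\vartheta u\quad\text{on }\{|x|>2\}.\tag{4.1}$$
Then $u^\gamma$ is integrable by Lemma 2.5(a). The probability measure $\mu=Z^{-1}u^\gamma dx$ satisfies $(\mathrm H_{\delta,p})$, because $\delta|\nabla V|^2-\Delta V=\gamma\Delta u/u$. Since (4.1) is linear, we can build $u$ as a sum of blocks, each containing one trap.

A trap depends on parameters
$$0<\sigma<\sigma'<\pi/2,\qquad0<\iota\le1,\qquad0<\varepsilon<1/40.$$
Set
$$a_+=a(\sigma)+\iota>1,\qquad m=n+a(\pi-\sigma')\in(n,n+1).$$
Fix a unit vector $\mathbf e$ and define the disjoint cones
$$\mathcal K_+=\{x:\angle(x,\mathbf e)<\sigma\},\qquad\mathcal K_-=\{x:\angle(x,\mathbf e)>\sigma'\}.$$
Let $Y_\pm$ be the first eigenfunctions of the corresponding caps, with maximum $1$, extended by zero. This extension adds a nonnegative measure to their spherical Laplacians.

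We write $x=r\omega$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Differential inequalities are understood in distributions. In Lemmas 4.1 and 4.2, the constants $c,C$ depend only on $d$.

**Lemma 4.1.** *Let $Q=C\iota^{-1}\sigma^{-d-2}\varepsilon^{-m-a_+}$, with $C$ large enough. There is a continuous $w\ge0$ with $\Delta w\ge w$ on $\mathbb R^d$ such that $w\le CQ$ on $B_1$ and*
$$w=r^{-m}(1-r)_+^2\,Y_-(\omega)+Q\,r^{a_+}e^r\,Y_+(\omega)\qquad\text{for }r\ge5\varepsilon.\tag{4.2}$$

**Proof.** We add three functions. Each of the last two compensates for the error left by the preceding one.

Let $\psi(r)=(1-r)_+^2$. The function $r^{-m}Y_-$ is subharmonic away from $0$. Since $d-1-2m\le0$, $\psi'\le0$ and $\psi''\ge\psi$, we have for $r>0$
$$\Delta(r^{-m}\psi Y_-)\ge r^{-m}Y_-\Big(\psi''+\frac{d-1-2m}r\psi'\Big)\ge r^{-m}\psi Y_- .$$
Therefore $w_1=\chi(r/\varepsilon)r^{-m}\psi Y_-$ satisfies
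$$(\Delta-1)w_1\ge-C\varepsilon^{-m-2}\mathbf 1_{B_\varepsilon}.$$

Next let $\varrho=|x-2\varepsilon\mathbf e|$, $B'=\{\varrho\le\sigma\varepsilon/2\}$, and
$$w_2=\chi\Big(\frac{2\varrho}{\sigma\varepsilon}\Big)\big(\varrho^{-d}-(3\varepsilon)^{-d}\big)_+ .$$
This function vanishes outside $B_{5\varepsilon}$. We have $\Delta\varrho^{-d}=2d\varrho^{-d-2}$ and $B_\varepsilon\subset\{\varepsilon<\varrho<3\varepsilon\}$. Hence
$$(\Delta-1)w_2\ge c\varepsilon^{-d-2}\mathbf 1_{B_\varepsilon}-C(\sigma\varepsilon)^{-d-2}\mathbf 1_{B'}.$$

Finally let $w_3=r^{a_+}e^rY_+$. It is locally Lipschitz, so the origin contributes nothing to its Laplacian. On $B'$ we have $\varepsilon\le r\le3\varepsilon$ and $\angle(x,\mathbf e)\le\sigma/2$. Also $a_+(a_++n)-a(\sigma)(a(\sigma)+n)\ge\iota$. A direct computation and (S3) give
$$(\Delta-1)w_3\ge\iota r^{a_+-2}Y_+\ge c\iota\varepsilon^{a_+-2}\mathbf 1_{B'}.$$

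Take $w=w_1+C_1\varepsilon^{d-m}w_2+Qw_3$, choosing first $C_1$ and then the constant in $Q$ large enough. The first two terms are at most $C\sigma^{-d}\varepsilon^{-m}\le CQ$, which gives the bound on $B_1$. $\square$

We now place the trap at distance about $L$ from the origin. Choose $K=K(d,p)$ so that $\Phi=e^{-K|x|^p}$ satisfies $\Delta\Phi\ge2\vartheta\Phi$ for $|x|\ge1$. Modify $\Phi$ in $B_1$ so that it is smooth, radially non-increasing and at most $1$. Put $M=3/\cos\sigma$, take $L$ with $L^p\ge2M^2$, and set
$$\ell=(L/2)^{1-p},\qquad E=CQa_+(2M)^{a_+}e^{2M},\qquad h=\frac{e^{-KL^p}}{4E},\qquad J=\int_{5\varepsilon}^{1/4}t^{\gamma m-d+1}dt,$$
where $C$ is large enough. Note that $1\le\ell\le L/(2M^2)$ and $J\ge1/8$.

**Lemma 4.2.** *There is a smooth function $U$ with $0\le U\le2$, positive on $B_L$, supported in $B_{2L}$, and satisfying (4.1). On $B_{L/4}$ it is a mollification of $\Phi-e^{-KL^p}$. Moreover, there is a Lipschitz $f:\mathbb R^d\to[0,1]$, vanishing on $B_L$, such that*
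$$\int f^2U^\gamma dx\ge c\ell^dh^\gamma,\qquad\int|\nabla f|^2U^\gamma dx\le\frac{C\ell^{d-2}h^\gamma}J,\qquad\int|\nabla f|^2dx\le\frac{C\ell^{d-2}}{\varepsilon^{2d}(\sigma'-\sigma)^2}.\tag{4.3}$$

**Proof.** The truncation $\tilde w=(1-\chi(r/(2M)))w$ satisfies
$$\tilde w\le E,\qquad(\Delta-1)\tilde w\ge-E\,\mathbf 1_\Sigma,\qquad\text{where }\Sigma=\mathcal K_+\cap\{M\le r\le2M\}.$$
Let $z=-(L+2\ell)\mathbf e$. The ball $B(z,2M\ell)$ lies in $\{L/2\le|x|\le3L/2\}$, where $\vartheta\le\ell^{-2}$. For $x'\in\Sigma$ we have $\langle x',\mathbf e\rangle\ge3$, so
$$|z+\ell x'|^2\le(L+2\ell)^2-6\ell(L+2\ell)+4M^2\ell^2<L^2.$$
Thus $z+\ell\Sigma\subset B_L$. On $\{|x|>1\}$, the function $\Phi_L=(\Phi-e^{-KL^p})_+$ satisfies
$$(\Delta-\vartheta)\Phi_L\ge\vartheta e^{-KL^p}\mathbf 1_{B_L}\ge\tfrac14\ell^{-2}e^{-KL^p}\mathbf 1_{B_L}=hE\ell^{-2}\mathbf 1_{B_L}.$$
It follows that
$$U_0=\Phi_L+h\,\tilde w\Big(\frac{\cdot-z}\ell\Big)$$
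satisfies $\Delta U_0\ge\vartheta U_0$ on $\{|x|>1\}$, and $0\le U_0\le2$.

Define $f(z+\ell r\omega)=\varphi(r)\Theta(\omega)$. Here $\Theta$ equals $0$ on $\mathcal K_+$, equals $1$ on $\mathcal K_-$, and is affine in the angle between them. The radial factor is
$$\varphi(r)=\begin{cases}0,&r\le5\varepsilon,\\ J^{-1}\int_{5\varepsilon}^rt^{\gamma m-d+1}dt,&5\varepsilon\le r\le1/4,\\ \min\{1,(2-r)_+\},&r\ge1/4.\end{cases}$$
Then $f$ vanishes on $B_L$. The last inequality of (4.3) follows from $|\varphi'|\le C\varepsilon^{1-d}$ and $|\nabla\Theta|\le1/(\sigma'-\sigma)$.

The first inequality of (4.3) holds for $U_0$ by (4.2) and (S3), on integrating over $1/4\le r\le1/2$.

For the second, (4.2) shows that $U_0|\nabla f|=0$ almost everywhere outside the region $\{\omega\in\mathcal K_-,\ 5\varepsilon\le r\le1/4\}$. In that region $\Theta=1$ and $U_0\le hr^{-m}$. Hence
$$\int|\nabla f|^2U_0^\gamma dx\le C\ell^{d-2}h^\gamma\int_{5\varepsilon}^{1/4}\varphi'(r)^2r^{d-1-\gamma m}dr=\frac{C\ell^{d-2}h^\gamma}J .$$

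Let $U$ be a mollification of $U_0$. If its radius is small enough, then (4.1) holds. By uniform convergence, the first two inequalities of (4.3) then persist up to a factor $2$. $\square$

Now take a sequence of blocks $U_j$, with all their data indexed by $j$, and weights $c_j\in(0,1]$. We require
$$L_{j+1}\ge2L_j,\qquad c_{j+1}\le\frac{c_j}2,\qquad\frac{c_{j+1}^\gamma}{\varepsilon_j^{2d}(\sigma_j'-\sigma_j)^2}\le\frac{(c_jh_j)^\gamma}{J_j}.\tag{4.4}$$

**Lemma 4.3.** *Assume (4.4), and let $u=\sum_jc_jU_j$. Then $\mu=Z^{-1}u^\gamma dx$ satisfies $(\mathrm H_{\delta,p})$ with $V\in C^\infty$. There is $c>0$, independent of $j$, such that*
$$\alpha_\mu(s)\ge c\,\ell_j^2J_j\qquad\text{whenever }0<s\le c\,(c_jh_j)^\gamma.\tag{4.5}$$

**Proof.** On any fixed ball, all but finitely many $U_j$ are mollifications of $\Phi$ minus a constant. So the series converges locally with all its derivatives. Its sum is positive and bounded, and satisfies (4.1). This proves the first assertion.

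On the support of $f_j$, the blocks $U_i$ with $i<j$ vanish. Since $\gamma\le1$, we have there
$$(c_jU_j)^\gamma\le u^\gamma\le(c_jU_j)^\gamma+(4c_{j+1})^\gamma.$$
By (4.3) and (4.4),
$$\mu(|\nabla f_j|^2)\le C\ell_j^{d-2}(c_jh_j)^\gamma/J_j .$$
Since $f_j=0$ on $B_1$, the Cauchy–Schwarz inequality gives
$$\mathrm{Var}_\mu(f_j)\ge\mu(B_1)\mu(f_j^2)\ge c\ell_j^d(c_jh_j)^\gamma.$$
Insert $f_j$ in (1.1), and use $\mathrm{Osc}(f_j)=1$ and $\ell_j\ge1$. $\square$

It remains to choose the parameters. For $\delta=1$ the cones become thin. For $\delta>1$ they are chosen to approach the supremum defining $\kappa(\delta)$.

**Proof of Theorem 2.2(a).** Here $\gamma=1$. For large $T$, choose
$$L=T^{1/p},\qquad\sigma=\frac{\Lambda(T)}T,\qquad\sigma'=2\sigma,\qquad\iota=1,\qquad\varepsilon=e^{-\Lambda(T)}.$$
Then $M\le4$. By (S2), $a_+\le CT/\Lambda(T)$ and $m-n\le C/\Lambda(T)$. Consequently
$$\Lambda(T)\ge J=\int_{5\varepsilon}^{1/4}t^{m-n}\frac{dt}t\ge\varepsilon^{m-n}\log\frac1{20\varepsilon}\ge c\Lambda(T).$$
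Also $a_+\log(1/\varepsilon)\le CT$. Hence there is $C_2=C_2(d,p)$ such that
$$h\ge e^{-C_2T},\qquad J\varepsilon^{-2d}\sigma^{-2}\le e^{C_2T}.$$

Use these parameters with $T=T_j=D^j$, and let $c_j=e^{-T_j}$. If $D\ge2C_2+1$ is large enough, then (4.4) holds. By (4.5), there is $C_3$ such that
$$\alpha_\mu(s)\ge cT_j^{2(1-p)/p}\Lambda(T_j)\qquad\text{whenever }C_3T_j\le\log(1/s).$$
Given a small $s$, take the largest such $j$. Then $T_j\ge\log(1/s)/(C_3D)$, and the asserted bound follows. $\square$

**Proof of Theorem 2.2(b).** By the continuity of $a$, we can choose $\sigma_j,\sigma_j',\iota_j$ so that
$$\kappa_j:=\frac{\delta n-m_j}{m_j+a_{+,j}}=\frac{(\delta-1)n-a(\pi-\sigma_j')}{a(\sigma_j)+\iota_j+a(\pi-\sigma_j')+n}$$
is positive and tends to $\kappa(\delta)$. Choose $L_j$ with $L_j^p\ge2M_j^2$ and $L_{j+1}\ge2L_j$, and let $c_1=1$.

Suppose that $c_j$ has been chosen. Since $\kappa_j>0$, we have $\gamma m_j<n$. As $\varepsilon_j\to0$ with the other parameters fixed,
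$$J_j\asymp\varepsilon_j^{\gamma m_j-n},\qquad h_j\asymp\varepsilon_j^{m_j+a_{+,j}},$$
with constants depending on $j$. Therefore
$$\frac{\log J_j}{\log\big((c_jh_j)^{-\gamma}\big)}\longrightarrow\frac{n-\gamma m_j}{\gamma(m_j+a_{+,j})}=\kappa_j.$$
Fix $\varepsilon_j$ so small that this ratio is within $1/j$ of $\kappa_j$ and $c_jh_j\le1/(j+1)$. Then choose $c_{j+1}$ so small that (4.4) holds.

Let $\mu$ be the resulting measure and put $s_j=c(c_jh_j)^\gamma$, which tends to zero. By (4.5),
$$\liminf_{j\to\infty}\frac{\log\alpha_\mu(s_j)}{\log(1/s_j)}\ge\kappa(\delta).$$
Together with Theorem 2.1(b), this gives equality in (2.2). $\square$
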